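# THE CAPACITY OF THE GRADIENT-NORMALIZED MARGIN IN LINEARLY PARAMETERIZED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Large margin methods for deep networks, including the optimal margin distribution network (ODN), divide the score of each example by the norm of its gradient at that example. Classical margin theory needs one norm shared by all examples and does not cover this margin. In this paper, we determine its capacity for every binary classifier whose score is linear in the trained parameters. Up to universal constant factors in size and margin, the number of points that can be shattered equals the largest dimension of a space of scores that is smooth under some weighting of the inputs. We also prove a generalization bound that needs no norm of the trained weights and no assumption on the distribution. For a deep ReLU network linearized around fixed weights, with a bounded single-layer cushion and gradients measured at every layer, the number of neurons replaces the number of weights. For polynomials of fixed degree $d$ on the unit ball of $\mathbb R^n$, a fixed margin $\gamma\le1/d$ reduces the capacity from $\Theta(n^d)$ to $\Theta(n^{d-1})$. Some restriction on the model is necessary, since the saving can disappear when ReLU gates are learned.

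## 1 INTRODUCTION

The large margin principle rests on a capacity theorem: a linear classifier with margin $\gamma$ on the unit ball has capacity of order $1/\gamma^2$, however many parameters it has (Vapnik, 1998). The resulting generalization bound is now known up to constants (Larsen & Schalburg, 2025). For deep networks, Bartlett et al. (2017) normalize the margin by a product of spectral norms, which can be very large.

Practice has adopted another normalization. Elsayed et al. (2018) divide the score by the norm of its gradient, at the input or at hidden layers, to approximate the distance to the decision boundary. Jiang et al. (2019) find that the distribution of these margins predicts the generalization gap. *Optimal Margin Distribution Network* (the ODN paper; see also Lyu et al., 2022) trains networks to concentrate this distribution, reports gains on small samples, and argues that it can control capacity in place of the norm product. Its analysis, however, bounds perturbations of the unnormalized output.

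Other theories require more than this margin. Chuang et al. (2021) treat it using its Lipschitz constant and a transport distance between samples. The all-layer margin of Wei & Ma (2020) involves finite perturbations, and their bound contains weight norms. Laws of robustness gain a factor of the input dimension under isoperimetry, together with a global Lipschitz or stability condition (Bubeck et al., 2021; Bubeck & Sellke, 2021; Shmalo, 2026; von Berg et al., 2026). For the ordinary margin, Sabato et al. (2013) express sample complexity through the covariance spectrum for a family of sub-Gaussian distributions. For nonlinear scores and the gradient-normalized margin alone, we know of no earlier norm-free and distribution-free bound that improves on counting parameters.

The difficulty is that the classifier chooses its own scale at each example, and these scales can differ arbitrarily. In this paper, we resolve the problem for all models that are linear in their trained parameters. Theorem 1 characterizes their capacity with no logarithmic loss. Theorem 2 bounds the error of every classifier in the model by quantities defined on the training set. We apply both to linearized deep networks and polynomial networks. For polynomials of degree at least four, the normalized margin turns out to certify generalization at sample sizes where the exact distance to the boundary does not. Finally, we show that the margin alone cannot give such a bound for ReLU networks with learned gates.

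## 2 GRADIENT-NORMALIZED MARGIN

Let $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y=\{\pm1\}$. A *model* consists of measurable maps $\Phi:\mathcal X\to\mathbb R^p$ and $T:\mathcal X\to\mathbb R^{q\times p}$, fixed before the sample is drawn. A parameter $w\in\mathbb R^p$ has score and margin

$$f_w(x)=\langle w,\Phi(x)\rangle,\qquad \gamma_w(x,y)=\frac{y f_w(x)}{\|T(x)w\|}.$$

Vector norms are Euclidean. We set $0/0=0$, and $a/0=\pm\infty$ according to the sign of $a\ne0$.

The choice $T(x)w=\nabla_x f_w(x)$ gives the binary ODN margin, and $T(x)=I$ gives the margin of a support vector machine. Gradients at hidden layers are also allowed. The features $\Phi$ may come from any fixed network.

For an i.i.d. training set $\mathbb S$ of size $m$, define

$$L_0(w)=\Pr[yf_w(x)\le0],\qquad \widehat L_\gamma(w)=\frac1m\,\bigl|\{i:\gamma_w(x_i,y_i)<\gamma\}\bigr|.$$

Given $\gamma>0$, we collect the score and its normalizer in one linear map,

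$$R(x)w=\bigl(f_w(x),\ \gamma T(x)w\bigr)\in\mathbb R^{1+q}.$$

Then

$$\gamma_w(x,y)\ge\gamma\quad\Longrightarrow\quad 0<\|R(x)w\|\le\sqrt2\,yf_w(x).\tag{1}$$

We abbreviate $\Phi(x_i)$, $T(x_i)$ and $R(x_i)$ by $\Phi_i$, $T_i$ and $R_i$. The letter $C$ denotes universal constants.

## 3 ANALYSIS

We compare two dimensions of a set of inputs $Z\subseteq\mathcal X$.

**Definition 1.** *(Margin Dimension). $V_\gamma(Z)$ is the largest size of a subset of $Z$ on which every labeling is realized, by some $w$, with all margins at least $\gamma$.*

**Definition 2.** *(Smooth Dimension). $N_\gamma(Z)$ is the largest dimension of a subspace $E\subseteq\mathbb R^p$ for which some finitely supported measure $\nu$ on $Z$ satisfies*

$$\gamma^2\int\|T(x)w\|^2d\nu\le\int f_w^2\,d\nu\quad\text{and}\quad\int f_w^2\,d\nu>0\qquad\text{for all }w\in E\setminus\{0\}.$$

When $T$ is the gradient, $N_\gamma$ counts the Rayleigh–Ritz eigenvalues of the weighted Laplacian that are at most $\gamma^{-2}$, under the most favorable weighting.

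Definition 1 allows different scales for each labeling, while Definition 2 asks for one weighting that serves a whole subspace. Two lemmas connect them. The first is a reweighting in the spirit of Forster (2002) and Cohen et al. (2015).

**Lemma 1.** *Let $x_1,\dots,x_v\in Z$ with $v>400N_{\gamma/20}(Z)$. There are weights $c_i\ge0$, not all zero, such that for every $i$ and $w$,*

$$c_if_w(x_i)^2\le\frac1{200}\sum_jc_j\|R_jw\|^2.$$

The second turns this quadratic inequality into a labeling that cannot be realized. Its proof enlarges coefficients one at a time, an idea related to the correction method of de Leeuw et al. (1977).

**Lemma 2.** *Let $A:\mathbb R^v\to H_1\oplus\dots\oplus H_v$ be a linear map into a sum of Euclidean spaces, with $\|Ae_j\|^2\le1/200$ for all $j$. There is $z\in\mathbb R^v$ such that $\|(Az)_i\|<|z_i|/2$ for every $i$.*

**Theorem 1.** *(Capacity). For every model, every $Z\subseteq\mathcal X$ and every $\gamma>0$,*

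$$\bigl\lfloor N_{C\gamma}(Z)/4\bigr\rfloor\ \le\ V_\gamma(Z)\ \le\ 400\,N_{\gamma/20}(Z).$$

The proofs are given in Appendix A. Up to constants, the theorem contains both classical capacity results. If $T=0$, then $N_\gamma$ is the linear dimension of the scores on $Z$. For linear classifiers on the unit ball, $N_\gamma=\min(n,\lfloor\gamma^{-2}\rfloor)$.

Theorem 1 also determines the optimal learning rate. Consider distributions with inputs in $Z$ on which some $w$ has margin at least $\gamma$ almost surely. When $V_\gamma(Z)\ge2$, their minimax expected error has order $\min(1,V_\gamma(Z)/m)$. This follows from the one-inclusion learner for partial concepts and the usual shattering lower bound (Haussler et al., 1994; Alon et al., 2021).

That learner need not output a member of the model. To bound the error of the trained classifier itself, we must allow for a test example with a very large gradient. We therefore leave each example's own gradient out.

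**Definition 3.** *(Free Set). Let $\eta=10^{-3}$. A set $J$ of examples on which $w$ has margin at least $\gamma$ is $\gamma$-free for $w$ if, for each $i\in J$, there is $u_i\in\mathbb R^p$ with*

$$f_{u_i}(x_i)=f_w(x_i),\qquad\sum_{j\in J\setminus\{i\}}\frac{\|R_ju_i\|^2}{f_w(x_j)^2}\le\eta.$$

*We write $F_\gamma(w,\mathbb S)$ for the largest size of such a subset of $\mathbb S$.*

Intuitively, the score at any member of a free set can be erased while barely disturbing the other members.

**Theorem 2.** *(Generalization Bound). For every model, distribution, $\gamma>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $w\in\mathbb R^p$ satisfies*

$$L_0(w)\le2\widehat L_\gamma(w)+C\,\frac{F_\gamma(w,\mathbb S)\ln(2m)\ln(2mq)+\ln(2/\delta)}{m}.$$

**Proposition 1.** *In any model, let $J$ be $\gamma$-free for some $w$. Under the uniform distribution on $J$, for $m\le|J|/2$,*

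$$\mathbb E\sup_{w'}\bigl[L_0(w')-2\widehat L_{\gamma/3}(w')\bigr]\ge\tfrac1{12}.$$

The proofs are given in Appendix B. Together they show that the largest free set determines the sample size at which a margin bound holds uniformly, up to logarithms and a factor three in the margin.

**Remark.** *Theorem 2 applies to the ODN objective. The fraction $\widehat L_{r,\theta}$ of margins outside the band $(r-\theta,r+\theta)$ is at least $\widehat L_{r-\theta}$. If the training margins are finite, with mean $r>0$ and standard deviation $\theta$, Chebyshev's inequality also gives $\widehat L_\gamma\le4\theta^2/r^2$ for $\gamma\le r/2$.*

*One cannot replace $F_\gamma$ by $N_\gamma$. Take $f_w(x_i)=w_0+\varepsilon w_i$ and $T_iw=w_i$, with $0<\varepsilon<\gamma$. No vector with $w_0=0$ satisfies Definition 2, so $N_\gamma\le1$. With positive labels, however, all the examples form a free set for $w=e_0$.*

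## 4 APPLICATIONS

In this section, we evaluate the dimensions for concrete networks and examine the limits of the theory. The proofs are in Appendix C. One lemma bounds both $N_\gamma$ and $F_\gamma$.

**Lemma 3.** *Suppose that $f_w(x)=\sum_l b_l(x)^\top U_l\,a_l(x)$, where the matrices $U_l$ depend linearly on $w$ and have $K$ rows in total. Suppose also that*

$$\sum_l\|a_l(x)\|^2\,\|U_l^\top b_l(x)\|^2\le\Lambda^2\|R(x)w\|^2\qquad\text{for all }x\in Z,\ w\in\mathbb R^p.$$

*Then $N_\gamma(Z)\le2K\Lambda^2$, and every $\gamma$-free set with inputs in $Z$ has at most $K(1+\Lambda^2)$ elements.*

### 4.1 LINEARIZED DEEP NETWORKS

Fix a bias-free ReLU network with scalar output, weights $W_1,\dots,W_L$ and $K$ neurons. Its activations are $h_0=x$ and $h_l=D_l(x)W_lh_{l-1}$ for $1\le l<L$, where $D_l(x)$ is the diagonal matrix of gates. Put $b_L=1$ and $b_l=D_lW_{l+1}^\top b_{l+1}$. The tangent model (Jacot et al., 2018) has parameters $w=(U_1,\dots,U_L)$ and score

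$$f_w(x)=\sum_{l=1}^Lb_l^\top U_lh_{l-1}.$$

Its layer gradients are the linearizations of the gradients of the network with respect to $h_l$:

$$g_{L-1}=U_L^\top,\qquad g_{l-1}=U_l^\top b_l+W_l^\top D_lg_l\quad(1\le l<L).$$

In particular, $g_0=\nabla_xf_w$. We normalize at all layers, taking $T(x)w=(\|h_l\|\,g_l)_{0\le l<L}$.

Let $\beta(Z)$ be the smallest number such that $\|D_lW_l\|_2\|h_{l-1}\|\le\beta(Z)\|h_l\|$ for all $x\in Z$ and $1\le l<L$. This is a single-layer quantity of the fixed network. It is at most the activation contraction divided by the smallest layer cushion of Arora et al. (2018), both of which the ODN paper uses.

**Corollary 1.** *For the tangent model and $0<\gamma\le1$, we have $V_\gamma(Z)\le CK(1+\beta(Z))^2/\gamma^2$. With probability at least $1-\delta$, every $w$ satisfies*

$$L_0(w)\le2\widehat L_\gamma(w)+C\,\frac{K(1+\beta(\mathbb S))^2\gamma^{-2}\ln(2m)\ln\bigl(2m(n+K)\bigr)+\ln(2/\delta)}{m}.$$

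*For all integers $\rho,s\ge1$ and $\gamma=(3s)^{-1/2}$, there are a two-layer network with $\rho$ hidden units and a set $Z$ with $\beta(Z)=\sqrt{15}$ and $V_\gamma(Z)\ge\rho/(3\gamma^2)$.*

At width $\rho$ and input dimension of order $\rho$, the bound thus depends on $L\rho$ neurons in place of $L\rho^2$ weights. It contains no product over layers, and the matrices $U_l$ may be arbitrarily large.

### 4.2 POLYNOMIAL NETWORKS

Now let the model consist of all polynomials of degree at most $d$ on the unit ball, normalized by the input gradient. It has $\binom{n+d}{d}$ parameters. It contains every polynomial network of that degree, of any width and with all layers trained.

**Corollary 2.** *Let $1\le d\le n$, $0<\gamma\le1/d$ and $s=\min(\lfloor n/d\rfloor,\lfloor(d\gamma)^{-2}\rfloor)$. Then*

$$s\,\lfloor n/d\rfloor^{d-1}\ \le\ V_\gamma\ \le\ \frac{C}{(d\gamma)^2}\binom{n+d-1}{d-1}.$$

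*The upper bound also holds for $F_\gamma(w,\mathbb S)$. The lower bound is attained with all margins equal.*

The normalized margin was introduced as an approximation to the distance to the decision boundary. That distance does not give the same guarantee.

**Proposition 2.** *For $4\le d\le n$, there is a distribution on the unit ball, with all labels positive, that has the following property. For every sample of size $m\le\lfloor n/d\rfloor^d/2$, some polynomial of degree at most $d$ is positive within distance $1/\sqrt d$ of every training input and has test error at least $1/2$.*

For fixed $d\ge4$ and margin $1/d$, the normalized margin therefore certifies small error from $\widetilde O(n^{d-1})$ examples, while the exact margin needs $\Omega(n^d)$.

### 4.3 FROZEN AND LEARNED GATES

Linearity in the parameters can be relaxed if the gates stay fixed, as in the gated networks of Fiat et al. (2019). Let

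$$f(x)=W_LD_{L-1}(x)\cdots D_1(x)W_1x,$$

where the gate functions $D_l$ are fixed in advance and all $W_l$ are trained. Gradients are taken with the gates held constant. Let $P$ be the number of rows of $W_1$ plus the number of entries of $W_2,\dots,W_L$. This number does not depend on $n$.

**Proposition 3.** *For unit inputs and fixed $\gamma>0$, with probability at least $1-\delta$, every such network satisfies, for the input-gradient margin,*

$$L_0(f)\le\widehat L_\gamma(f)+\frac C\gamma\sqrt{\frac{P\ln(2L)}m}+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

The proof shows that the normalized margin is a monotone function of the margin of a majority vote. With learned gates, the conclusion fails.

**Proposition 4.** *For $n\ge\rho+2$, there is a distribution on unit inputs, with all labels positive, that has the following property. For every sample of size $m\le\rho(n-\rho-1)/2$, some two-layer ReLU network with $\rho+1$ hidden units has all normalized training margins equal to $1/\sqrt3$ and test error at least $1/2$.*

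## 5 CONCLUSIONS

For binary models that are linear in their trained parameters, the gradient-normalized margin controls capacity without a weight norm. The capacity is an eigenvalue count, and free sets govern the error of the trained classifier. The saving over parameter counting can be a full factor of the width or input dimension. For ReLU networks with learned gates, even a constant margin with zero variance is insufficient, so a bound with this saving must use further information about the network.

## A PROOF OF LEMMAS 1 AND 2 AND THEOREM 1

**Proof of Lemma 1.** For nonnegative weights $c$, put

$$M_c=\sum_ic_iR_i^\top R_i,\qquad \Sigma_c=\sum_ic_i\Phi_i\Phi_i^\top,\qquad\tau_i(c)=c_i\Phi_i^\top M_c^+\Phi_i,$$

where $M_c^+$ is the pseudoinverse. Since $\Sigma_c\preceq M_c$, the number $\tau_i(c)$ is the least $\tau\ge0$ with $c_i\Phi_i\Phi_i^\top\preceq\tau M_c$.

The sum of the $\tau_i(c)$ equals the sum of the generalized eigenvalues of $\Sigma_c$ relative to $M_c$, on the range of $M_c$. These lie in $[0,1]$, and at most $v$ are nonzero. Every nonzero $w$ in the span of the eigenvectors with eigenvalue at least $1/400$ satisfies

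$$w^\top\Sigma_cw\ge\tfrac1{400}w^\top M_cw\ge(\gamma/20)^2\sum_ic_i\|T_iw\|^2,\qquad w^\top\Sigma_cw>0.$$

This span therefore has dimension at most $N_{\gamma/20}(Z)$. Hence, for every $c$,

$$\sum_i\tau_i(c)\le N_{\gamma/20}(Z)+\frac v{400}<\frac v{200}.\tag{2}$$

Let $\mathcal C$ be the set of $c\in[1,\infty)^v$ such that, for each $i$, either $c_i=1$ or $c_i\Phi_i\Phi_i^\top\preceq M_c/200$. It is closed and contains $(1,\dots,1)$.

Suppose $\mathcal C$ is bounded, and take an element maximizing $\sum_ic_i$. By (2), some $i$ has $\tau_i(c)<1/200$. A small increase of $c_i$ preserves its inequality. It also preserves the conditions at the other indices, because $M_c$ only increases. This contradicts maximality.

So $\mathcal C$ is unbounded. Take a limit point $c^*$ of $c/\sum_ic_i$ along a sequence with $\sum_ic_i\to\infty$. If $c_i^*>0$, then eventually $c_i>1$, and the homogeneous inequality at $i$ passes to the limit. If $c_i^*=0$, the inequality is trivial. ∎

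**Proof of Lemma 2.** Start from $z=(1,\dots,1)$. We keep all $|z_i|\ge1$ while decreasing

$$\Psi(z)=\sum_i\Bigl(\|(Az)_i\|-\tfrac14|z_i|\Bigr)_+^2.$$

This is the squared distance from $Az$ to the product of centered balls of radii $|z_i|/4$.

Suppose $a=\|(Az)_i\|\ge|z_i|/2$ for some $i$. Let $z^\pm=z\pm6ae_i$, so that $|z_i^\pm|\ge4a\ge2$. Let $B$ be the product of centered balls with radius $a$ at $i$ and radius $|z_j|/4$ at each $j\ne i$. If $u$ is the point of $B$ nearest to $Az$, then

$$\|Az-u\|^2=\Psi(z)-\bigl(a-\tfrac14|z_i|\bigr)^2\le\Psi(z)-\tfrac14a^2.$$

The products of balls for $z^+$ and $z^-$ both contain $B$. By the parallelogram identity,

$$\frac{\Psi(z^+)+\Psi(z^-)}2\le\|Az-u\|^2+36a^2\|Ae_i\|^2\le\Psi(z)-0.07a^2.$$

Since $a\ge1/2$, one of the two choices decreases $\Psi$ by at least $0.07/4$. As $\Psi\ge0$, the process stops after finitely many steps, and the final $z$ has the required property. ∎

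**Proof of Theorem 1, upper bound.** Suppose $v>400N_{\gamma/20}(Z)$ points are shattered with margin $\gamma$. Take the weights of Lemma 1 and discard the points of weight zero.

For each remaining $j$, the functional $w\mapsto\sqrt{c_j}f_w(x_j)$ is bounded in absolute value by $200^{-1/2}$ times the norm of $(\sqrt{c_i}R_iw)_i$. It is therefore the inner product of $(\sqrt{c_i}R_iw)_i$ with a fixed vector of squared norm at most $1/200$. Let $A$ have these vectors as columns, and take $z$ from Lemma 2. For every $w$,

$$\sum_jz_j\sqrt{c_j}f_w(x_j)=\sum_i\bigl\langle(Az)_i,\sqrt{c_i}R_iw\bigr\rangle\le\frac12\sum_i|z_i|\sqrt{c_i}\,\|R_iw\|.$$

Choose $w$ realizing the labels $y_i=\operatorname{sign}z_i$ with margin $\gamma$. By (1), the last sum is positive and the left side is at least $1/\sqrt2$ times that sum. This is a contradiction.

**Lower bound.** We use two published results.

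* *Sparsification* (de Carli Silva et al., 2016). For positive semidefinite $k\times k$ matrices $B_i$, there are $t_i\ge0$, at most $Ck$ of them nonzero, with $\sum B_i\preceq\sum t_iB_i\preceq2\sum B_i$.
* *Restricted invertibility* (Spielman & Srivastava, 2012). If $\sum_{i=1}^ku_iu_i^\top=I_N$, then some $\lfloor N/4\rfloor$ of the vectors have a Gram matrix with smallest eigenvalue at least $N/(4k)$.

Let $E$ and $\nu$ witness $N=N_{\gamma'}(Z)\ge4$, with $\gamma'$ chosen below. Restrict all quadratic forms to $E$, and sparsify the block diagonal matrices $\nu(x_i)\operatorname{diag}(\Phi_i\Phi_i^\top,T_i^\top T_i)$. This gives positive weights $c_i$ on at most $C_0N$ points, with $C_0$ universal, such that

$$\|w\|_E^2:=\sum_ic_if_w(x_i)^2\ \text{ is positive definite on }E,\qquad\gamma'^2\sum_ic_i\|T_iw\|^2\le2\|w\|_E^2.$$

In this inner product, the vectors representing $w\mapsto\sqrt{c_i}f_w(x_i)$ decompose the identity. Restricted invertibility gives a set $J$ of size $\lfloor N/4\rfloor$ and a linear map $Q:\mathbb R^J\to E$, the minimum norm interpolant, with

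$$\sqrt{c_i}f_{Qz}(x_i)=z_i\quad(i\in J),\qquad\|Qz\|_E^2\le4C_0\|z\|^2.$$

Set $\gamma'=\sqrt{32C_0}\,\gamma$. Then $\gamma^2\sum_{i\in J}c_i\|T_iQz\|^2\le\|z\|^2/4$.

We turn this average bound into a pointwise one by the iteration of Rubio de Francia (1984). Given $y\in\{\pm1\}^J$, define

$$z^0=y,\qquad z^{t+1}_i=y_i\gamma\sqrt{c_i}\,\|T_iQz^t\|.$$

Since $\|z^{t+1}\|\le\|z^t\|/2$, the sum $z=\sum_tz^t$ converges. For $w=Qz$ and $i\in J$,

$$\gamma\sqrt{c_i}\,\|T_iw\|\le\sum_{t\ge0}y_iz_i^{t+1}=y_iz_i-1<\sqrt{c_i}\,y_if_w(x_i).$$

Thus $J$ is shattered with margin $\gamma$. ∎

## B PROOF OF THEOREM 2 AND PROPOSITION 1

We use Warren's theorem in the form given by Goldberg & Jerrum (1995). A list of $k\ge s$ polynomials of degree at most $d$ in $s$ variables has at most $(8edk/s)^s$ sign patterns, zero signs included. By padding the list, there are at most $(8edk)^s$ patterns for every $k\ge1$.

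The proof has two steps. We first separate the large margin examples from the errors by a set from a small family. A few training examples define a norm, whose real coefficients we count by sign patterns, as in bounds for learned kernels (Srebro & Ben-David, 2006). We then apply symmetrization.

**Lemma 4.** *Given $2m$ labeled examples and an integer $F\ge1$, there is a family $\mathcal G_F$ of subsets of these examples, independent of their order, with $\ln|\mathcal G_F|\le CF\ln(2mq)$ and the following property. Suppose $w$ has margin at least $\gamma$ on a nonempty subset $I$, and every subset of $I$ that is $\gamma$-free for $w$ has at most $F$ elements. Then some $G\in\mathcal G_F$ contains at least half of $I$ and no example with $y_jf_w(x_j)\le0$.*

**Proof.** Project the parameters onto the span of the rows of all $R_j$. We may then assume $p\le2m(q+1)$. Put $a=2F$ and $b=27a/\eta$.

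*The family.* For sequences of examples $i_1,\dots,i_a$ and $j_1,\dots,j_b$, positive numbers $\varepsilon,c_1,\dots,c_a$ and real numbers $\alpha_1,\dots,\alpha_b$, set

$$M=\varepsilon I_p+\sum_{t=1}^ac_tR_{i_t}^\top R_{i_t},\qquad\widehat w=M^{-1}\sum_{t=1}^b\alpha_t\Phi_{j_t},\qquad\sigma_j=(\Phi_j^\top M^{-1}\Phi_j)^{1/2}.$$

Let $\mathcal G_F$ consist of all resulting sets $G=\{j:y_jf_{\widehat w}(x_j)>\sigma_j\}$.

There are at most $(2m)^{a+b}$ choices of the two sequences. Fix one, and write $\pi_j=y_j\Phi_j^\top\operatorname{adj}(M)\sum_t\alpha_t\Phi_{j_t}$. Since $\det M>0$, we have $j\in G$ exactly when

$$\pi_j>0\quad\text{and}\quad\pi_j^2-\det(M)\,\Phi_j^\top\operatorname{adj}(M)\Phi_j>0.$$

These are $4m$ polynomials of degree at most $2p$ in $1+a+b$ variables. Warren's theorem gives the stated bound on $|\mathcal G_F|$.

*Choosing the norm.* Draw $i_0,\dots,i_a$ independently and uniformly from $I$. Call position $t$ *loose* if some $u$ satisfies

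$$f_u(x_{i_t})=f_w(x_{i_t}),\qquad\sum_{t'\ne t}\frac{\|R_{i_{t'}}u\|^2}{f_w(x_{i_{t'}})^2}\le\eta.$$

The input at a loose position occurs only once, since a repetition would contribute at least $1$ to the sum. The examples at loose positions form a free set, so there are at most $F$ of them. By symmetry, position $0$ is loose with probability at most $F/(a+1)<1/2$.

We can therefore fix $i_1,\dots,i_a$ so that position $0$ is not loose for at least half of the choices $i_0=j\in I$. Call these $j$ *good*. Take $c_t=f_w(x_{i_t})^{-2}$. Rescaling $u$ shows that a good $j$ satisfies

$$\frac{f_u(x_j)^2}{f_w(x_j)^2}\le\frac{u^\top Mu}\eta\quad\text{for all }u,\qquad\text{and hence}\qquad0<\sigma_j\le\frac{y_jf_w(x_j)}{\sqrt\eta}.$$

By (1), $w^\top Mw\le2a+\varepsilon\|w\|^2\le3a$ when $\varepsilon$ is small. Thus $\widetilde w=3w/\sqrt\eta$ satisfies $\widetilde w^\top M\widetilde w\le b$, and $y_jf_{\widetilde w}(x_j)\ge3\sigma_j$ for good $j$.

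*Choosing the classifier.* Start with $\widehat w=0$. While some example has $|f_{\widetilde w-\widehat w}(x_j)|>\sigma_j$, add to $\widehat w$ the $M$-orthogonal projection of $\widetilde w-\widehat w$ onto $M^{-1}\Phi_j$. The squared $M$-norm of $\widetilde w-\widehat w$ decreases by $f_{\widetilde w-\widehat w}(x_j)^2/\sigma_j^2>1$.

After at most $b$ steps, $\widehat w$ has the prescribed form and $|f_{\widetilde w-\widehat w}(x_j)|\le\sigma_j$ on all $2m$ examples. The corresponding $G$ contains every good example and no misclassified one. ∎

**Proof of Theorem 2.** The claim is trivial when $\widehat L_\gamma(w)=1$. Otherwise $F=F_\gamma(w,\mathbb S)\ge1$, since a single example with margin at least $\gamma$ is free.

Draw an independent sample $\mathbb S'$ of size $m$. On the double sample, let $\mathcal H_F$ be the family of complements of unions of at most $\lfloor\log_2m\rfloor+1$ members of $\mathcal G_F$. Then

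$$\ln|\mathcal H_F|\le\lambda_F:=CF\ln(2m)\ln(2mq).$$

Apply Lemma 4 repeatedly to the training examples with margin at least $\gamma$ that remain uncovered. We obtain $H\in\mathcal H_F$ that contains every error of $w$ on the double sample and at most $m\widehat L_\gamma(w)$ training examples.

Put $t_F=70(\lambda_F+F+\ln(2/\delta))$. Suppose some $w$ has

$$mL_0(w)>2m\widehat L_\gamma(w)+t_F,\qquad F=F_\gamma(w,\mathbb S).\tag{3}$$

Then $mL_0(w)\ge32$. By Chebyshev's inequality, this $w$ makes at least $\frac34mL_0(w)$ errors on $\mathbb S'$ with conditional probability at least $1/2$. In that case,

$$|H\cap\mathbb S'|\ge\tfrac32|H\cap\mathbb S|+\tfrac34t_F.\tag{4}$$

This forces $|H|\ge\frac34t_F$ and $|H\cap\mathbb S'|-|H\cap\mathbb S|\ge|H|/5$.

Condition on the double sample and swap corresponding examples of the two samples independently at random. The families $\mathcal H_F$ are unchanged. For fixed $H$, the difference of the two counts is a sum of at most $|H|$ independent signs. By Hoeffding's inequality, (4) has probability at most $e^{-|H|/50}\le e^{-t_F/70}$.

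The probability of (3) is therefore at most $2\sum_{F\ge1}e^{\lambda_F-t_F/70}\le\delta$. ∎

**Proof of Proposition 1.** Let $O\subseteq J$ be the set of unseen examples, so that $|O|\ge|J|/2$. With independent random signs $\epsilon_i$, put $w'=w+2\sum_{i\in O}\epsilon_iu_i$.

For $j\in O$, the ratio $f_{w'}(x_j)/f_w(x_j)$ equals $1+2\epsilon_j$ plus an independent symmetric variable. It is negative with probability at least $1/4$. Hence $\mathbb EL_0(w')\ge1/8$.

Put $s_j=\sum_{i\in J\setminus\{j\}}\|R_ju_i\|^2/f_w(x_j)^2$. The average of $s_j$ over $J$ is at most $\eta$. For a training example $j$, Markov's inequality gives

$$\Pr_\epsilon\bigl[\|R_j(w'-w)\|>\tfrac12|f_w(x_j)|\bigr]\le16s_j.$$

Outside this event, $y_jf_{w'}(x_j)\ge\frac12|f_w(x_j)|$ and $\gamma\|T_jw'\|\le\frac32|f_w(x_j)|$, so the margin is at least $\gamma/3$. Therefore $\mathbb E\widehat L_{\gamma/3}(w')\le16\eta$. Finally, $1/8-32\eta>1/12$. ∎

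## C PROOFS FOR SECTION 4

**Proof of Lemma 3.** Fix points $x_i\in Z$ and weights $c_i>0$. Put $v_{il}=\sqrt{c_i}\,\|a_l(x_i)\|\,b_l(x_i)$ and

$$t_{il}=v_{il}^\top\Bigl(\sum_jv_{jl}v_{jl}^\top\Bigr)^+v_{il},\qquad t_i=\sum_lt_{il},\qquad e_{il}=\|U_l^\top v_{il}\|^2.$$

Then $\sum_it_i\le K$ and $e_{il}\le t_{il}\sum_je_{jl}$. We also have $\sqrt{c_i}\,|f_w(x_i)|\le\sum_l\sqrt{e_{il}}$. Cauchy–Schwarz and the hypothesis give

$$c_if_w(x_i)^2\le t_i\Lambda^2\sum_jc_j\|R_jw\|^2.$$

Suppose $E$ and the weights $c$ satisfy Definition 2. On $E$, the last sum is at most $2\sum_jc_jf_w(x_j)^2$. Using an orthonormal basis for this form, we obtain

$$\dim E=\sum_i\ \sup_{w\in E\setminus\{0\}}\frac{c_if_w(x_i)^2}{\sum_jc_jf_w(x_j)^2}\le2K\Lambda^2.$$

If $t_i<1$, then also $e_{il}\le\frac{t_{il}}{1-t_i}\sum_{j\ne i}e_{jl}$. The same argument gives, for every parameter $u$,

$$c_if_u(x_i)^2\le\frac{t_i\Lambda^2}{1-t_i}\sum_{j\ne i}c_j\|R_ju\|^2.$$

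For a free set, take $c_j=f_w(x_j)^{-2}$ and $u=u_i$. It follows that $t_i\ge1/(1+\eta\Lambda^2)$, which also holds when $t_i\ge1$. Summing over $i$ completes the proof. ∎

**Proof of Corollary 1.** For $l<L$, the recursion for the gradients gives

$$\|h_{l-1}\|\,\|U_l^\top b_l\|\le\|h_{l-1}\|\,\|g_{l-1}\|+\beta\,\|h_l\|\,\|g_l\|.$$

For $l=L$, the last term is absent. Hence Lemma 3 applies with $a_l=h_{l-1}$ and $\Lambda=(1+\beta)/\gamma$. Since $q\le n+K$, the upper bounds follow from Theorems 1 and 2. For the generalization bound, take $Z$ to be the training inputs.

For the lower bound, write $x=(x_0,x',x'')$ and use the inputs $x_{ab}=(1,e_a,e_b)/\sqrt3$, with $a\le\rho$ and $b\le s$. Let hidden unit $a$ have preactivation $x'_a-x_0/2$ and output weight $1$. Only unit $a$ is active at $x_{ab}$, and $\beta=\sqrt{15}$.

Given labels $y_{ab}$, take $U_2=0$ and let row $a$ of $U_1$ be $(0,0,(y_{ab})_b)$. At $x_{ab}$, the score is $y_{ab}/\sqrt3$ and the normalizer has norm $\sqrt s$. So all $\rho s$ inputs are shattered with margin $(3s)^{-1/2}$. ∎

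**Proof of Corollary 2.** By Euler's identity, every coordinate of

$$G(x)=\bigl(d\,f(x)-\langle x,\nabla f(x)\rangle,\ \nabla f(x)\bigr)$$

has degree at most $d-1$. Thus $G(x)=U^\top b(x)$, where $U$ is linear in $f$ and $b$ lists the $K=\binom{n+d-1}{d-1}$ monomials of degree at most $d-1$. With $a(x)=(1,x)/d$, we have $f(x)=b(x)^\top Ua(x)$ and

$$\|a(x)\|^2\|G(x)\|^2\le4f(x)^2+\frac6{d^2}\|\nabla f(x)\|^2\le\frac6{(d\gamma)^2}\|R(x)w\|^2.$$

Lemma 3 and Theorem 1 give the upper bounds.

For the lower bound, let $k=\lfloor n/d\rfloor$. Use $d$ blocks of $k$ coordinates, and set any remaining coordinates to zero. For $i\in\mathbb Z_k^d$, put $x_i=(e_{i_1},\dots,e_{i_d})/\sqrt d$. Let $I$ consist of the $sk^{d-1}$ indices with $\sum_ti_t\bmod k\in\{0,\dots,s-1\}$. Given labels on $I$, define

$$f(x)=\sum_{i\in I}y_i\prod_{t=1}^dx^{(t)}_{i_t}.\tag{5}$$

At $x_i$ with $i\in I$, the value is $y_id^{-d/2}$. In each block, exactly $s$ partial derivatives are nonzero, and each has magnitude $d^{-(d-1)/2}$. Every margin therefore equals $1/(d\sqrt s)\ge\gamma$. ∎

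**Proof of Proposition 2.** Take the uniform distribution on all $k^d$ points $x_i$ above. Writing $\xi=\sqrt d\,x$, define

$$Q(x)=\sum_{t,j}\bigl(\xi^{(t)}_j(\xi^{(t)}_j-1)\bigr)^2+\sum_t\Bigl(\sum_j\xi^{(t)}_j-1\Bigr)^2,$$

and add the squares of any remaining coordinates. This nonnegative quartic vanishes exactly on the support.

Let $g$ be the polynomial (5), summed over all indices, with coefficient $+1$ at sampled points and $-1$ elsewhere. Let $B$ be the union of the closed balls of radius $1/\sqrt d$ around the training inputs.

Distinct support points are at least $\sqrt{2/d}$ apart, so the compact set $B\cap\{g\le0\}$ contains no zero of $Q$. For small $\varepsilon>0$, the polynomial $Q+\varepsilon g$ is therefore positive on $B$. It is negative at every unseen support point. ∎

**Proof of Proposition 3.** Here $f(x)=\langle\nabla f(x),x\rangle$. For a standard Gaussian vector $g$, the random hyperplane identity of Grothendieck gives

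$$v_f(x):=\mathbb E_g\bigl[\operatorname{sign}\langle g,\nabla f(x)\rangle\operatorname{sign}\langle g,x\rangle\bigr]=\frac2\pi\arcsin\frac{f(x)}{\|\nabla f(x)\|}.$$

Both sides are zero if the gradient vanishes. An error has $yv_f(x)\le0$, and margin at least $\g amma$ implies $yv_f(x)\ge2\gamma/\pi$.

For fixed $g$ and $x$, the number $\langle g,\nabla f(x)\rangle$ is a polynomial of degree $L$ in the $P$ entries of $W_1g,W_2,\dots,W_L$. By Warren's theorem, the voters for each fixed $g$ have VC dimension at most $CP\ln(2L)$. Dudley's bound gives them Rademacher complexity at most $C\sqrt{P\ln(2L)/m}$. A supremum of averages is at most the average of the suprema, so the same bound holds for $\{v_f\}$.

The standard margin bound at threshold $t$ adds $2/t$ times this complexity and $\sqrt{\ln(1/\delta)/(2m)}$ to the empirical ramp loss (Mohri et al., 2018, Chapter 5). Take $t=2\gamma/\pi$. ∎

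**Proof of Proposition 4.** Take the uniform distribution on the inputs $x_{ab}=(1,e_a,e_b)/\sqrt3$, with $a\le\rho$ and $b\le n-\rho-1$. With $\phi$ denoting ReLU, let

$$f(x)=\phi(x_0)-4\sum_{a=1}^\rho\phi\Bigl(x'_a+\sum_{b:\,x_{ab}\notin\mathbb S}x''_b-\tfrac32x_0\Bigr).$$

At a training input, all units in the sum are strictly inactive. Hence $f=1/\sqrt3$ and $\|\nabla f\|=1$. At an unseen input $x_{ab}$, only unit $a$ of the sum is active, and $f=-1/\sqrt3$. At least half of the support is unseen. ∎
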